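# On the Role of Noise in Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider best-arm identification when the reward function lies in a known but arbitrary class $\mathcal F$. Brukhim, Pacchiano, Dudík and Schapire (2025) showed by example that the query complexity can change sharply with the level $\sigma$ of Gaussian noise, and left the general picture open. We determine it. Up to universal constants, and a constant slack in accuracy and confidence, the query complexity of every class obeys four inequalities as a function of $\sigma$. Conversely, every function that obeys them is the query complexity of some class.

Two of the inequalities are new. Once the noise exceeds the range of the rewards, query complexity must grow at least linearly in $\sigma$. At low noise, a class that needs $q$ queries at level $s$ needs $O\big(q(\sigma/s)^{2-2(2/3)^q}\big)$ queries at level $\sigma\ge s$. This exponent is optimal for every $q$.

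We then vary the shape of the noise. For any two continuous noise models, the worst-case cost of replacing one by the other is determined by a simulation problem with a single action. It follows that an additive noise is never easier than Gaussian noise, up to a constant factor, exactly when it is a mixture of Gaussians with finite mean precision. Laplace noise fails this test by a tight logarithmic factor.

## 1 Introduction

In PAC classification, noise affects all classes in the same way. Passing from realizable to agnostic learning changes the dependence on the accuracy, but the class still enters only through its VC dimension.

Bandit learning behaves differently. Here a learner knows a class $\mathcal F\subseteq[0,1]^{\mathcal A}$, queries actions, observes noisy values of an unknown $f^*\in\mathcal F$, and must output a near-optimal action. The reward of one action may encode the location of another, and noise destroys such information at a rate that depends on the class. Brukhim et al. (2025) gave a class that needs one noise-free query and is unlearnable under any Gaussian noise. They also gave a class with $n+1$ actions that needs one query when $\sigma$ is a small multiple of $1/n$, and about $n^{2/3}$ queries when $\sigma=1$. They left open how variance and query complexity interact for arbitrary classes. Our guiding question is:

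> *Which functions of the noise level are the query complexity of some class?*

Two constraints follow from known arguments. Averaging repeated queries shows that the growth is at most quadratic in $\sigma$. Guessing candidate actions and testing them bounds the complexity at low noise by an exponential of the complexity at high noise.

We find two more. A very noisy reward can be simulated exactly from much less than one accurate reward, on average. This forces at least linear growth for $\sigma\ge1$. Also, a learner that makes few queries can be run on many guesses of its observations at once. This limits the growth exponent at low noise to
$$\tfrac23,\quad \tfrac{10}9,\quad \tfrac{38}{27},\quad\dots,\quad 2-2\left(\tfrac23\right)^q$$
for classes learnable with $1,2,3,\dots,q$ queries. In particular, the exponent $2/3$ of Brukhim et al. is the worst possible for one query.

Our main result, Theorem 1, is that there are no further constraints. A single class realizes any given function that satisfies these four, at all noise levels simultaneously.

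Finally, we compare arbitrary noise models. Converting rewards one at a time turns out to be an optimal way to transfer learners between two models, in the worst case over classes (Theorem 4). For additive noise this gives an explicit formula (Theorem 5).

### 1.1 Related work

Bandits with arbitrary classes were studied by Amin et al. (2011), and Hanneke and Yang (2023) showed that noise-free learnability can be undecidable. With noise, learnability is characterized by the generalized maximin volume (Hanneke and Wang, 2024), or equivalently the fractional covering number (Chen et al., 2024). Hanneke and Wang (2026) treat the adversarial setting. The decision-estimation coefficient (Foster et al., 2023) gives bounds that match up to an estimation term. These works bound the complexity under a fixed noise model. Our law (L3) is a consequence of the arguments of Hanneke and Wang (2024) and Chen et al. (2024).

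The closest work is Section 5 of Brukhim et al. (2025). Besides the examples above, it shows that a finite class keeps its noise-free complexity below a class-dependent noise threshold. Our trees iterate their informative-action construction.

We borrow several other ideas.

- The task of finding a string weakly correlated with a hidden one is due to Gavinsky et al. (2019). Ben-David and Blais (2020) used such strings as addresses. Both papers also simulate samples cheaply when the unknown parameter is one bit.
- Our simulation for a continuum of means uses Bernoulli factories (Nacu and Peres, 2005; Huber, 2016) and a Poisson acceptance test (Beskos et al., 2006).
- Hiding an exact sample in a list of proposals is standard in channel simulation (Harsha et al., 2010).
- Theorem 4 is a bandit counterpart of the comparison theorems of Blackwell (1953) and Le Cam (1964). Lou et al. (2024) give recent single-sample reductions. Discounting to obtain a product bound appears in Ben-David and Blais (2025).

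## 2 Query complexity under noise

Let $\mathcal F\subseteq[0,1]^{\mathcal A}$ and $f^*\in\mathcal F$. At noise level $\sigma>0$, a query to action $a$ returns an independent draw from $\mathcal N(f^*(a),\sigma^2)$. An action is $\epsilon$-optimal if its reward is at least $\sup_a f^*(a)-\epsilon$.

**Definition 1.** $\mathrm{QC}^\sigma_{\epsilon,\delta}(\mathcal F)$ is the least $n$ such that some randomized algorithm, making at most $n$ queries, outputs an $\epsilon$-optimal action with probability at least $1-\delta$ for every $f^*\in\mathcal F$.

We fix $\epsilon\in(0,1/8]$ and use a strict and a lenient version of this quantity:
$$U(\sigma)=\mathrm{QC}^\sigma_{\epsilon,1/4}(\mathcal F),\qquad L(\sigma)=\mathrm{QC}^\sigma_{2\epsilon,1/3}(\mathcal F).$$
Clearly $L\le U$. A learner can add noise, so both are nondecreasing. A learner can also average, so both grow by a factor of at most $\lceil\sigma^2/s^2\rceil$ from level $s$ to level $\sigma\ge s$.

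We call $\mathcal F$ *nontrivial* if $L>0$ and $U<\infty$. Neither condition depends on $\sigma$. Throughout, $c$ and $C$ are positive universal constants, logarithms are natural, and
$$\bar\sigma=\max\{1,\sigma\},\qquad \alpha(q)=2-2(2/3)^q .$$

## 3 Four laws determine the dependence on the variance

**Definition 2 (Admissible profile).** A function $Q:(0,\infty)\to[1,\infty)$ is *$\epsilon$-admissible* if for all $0<s\le\sigma$:

- **(L1) Averaging:** $Q(\sigma)\le Q(s)\,(\sigma/s)^2$.
- **(L2) Thinning:** $Q(\sigma)\ge Q(s)\,\bar\sigma/\bar s$.
- **(L3) Guessing:** $Q(\sigma)\ge\sigma^2\,(1+\log Q(\epsilon))$.
- **(L4) Branching:** if $\sigma\le\epsilon$, then $Q(\sigma)\le Q(s)\,(\sigma/s)^{\alpha(Q(s))}$.

**Theorem 1 (Classification of noise profiles).** *There is a universal constant $C$ such that the following holds for every $\epsilon\in(0,1/8]$.*

*(a) For every nontrivial class there is an $\epsilon$-admissible $Q$ with*
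$$L(\sigma)\le Q(\sigma)\le C\,U(\sigma)\qquad\text{for all }\sigma>0 .$$

*(b) For every $\epsilon$-admissible $Q$ there is a class over a finite action set with*
$$Q(\sigma)/C\le L(\sigma)\le U(\sigma)\le C\,Q(\sigma)\qquad\text{for all }\sigma>0 .$$

For example, $Q(\sigma)=\max\{n\bar\sigma,\,(1+\log n)\sigma^2\}$ is admissible for every $n\ge1$. So query complexity can grow only linearly in $\sigma$ over an arbitrarily long part of the high-noise regime.

As another example, take any continuous $Q\ge1$ whose log-log slope lies in $[0,2/3]$ below $\epsilon$ and equals $2$ above $\epsilon$. It is admissible. So one class can alternate between plateaus and growth any number of times, at prescribed noise levels.

Part (a) rests on the two theorems of the next section. For part (b), we build one component for each of finitely many levels $s$, and the learner may solve whichever it likes. Component $s$ costs $O(Q(s))$ queries at level $s$. It asks for a string weakly correlated with some hidden bits, and then for a path through a tree of informative actions. The four laws are exactly what is needed to show that no component is cheap at any other level. The proof is in Appendix A.

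## 4 High-noise vs. low-noise query complexity

### 4.1 High noise: growth is at least linear

**Theorem 2 (Thinning).** *For every class and all $0<s\le\sigma$, we have $L(s)\le C\,(\bar s/\bar\sigma)\,U(\sigma)$.*

**Proof.** Let $\mu\in[0,1]$ be unknown. We generate an exact draw from $\mathcal N(\mu,\sigma^2)$ using $O(\bar s/\bar\sigma)$ draws from $\mathcal N(\mu,s^2)$ in expectation. This suffices: run the level-$\sigma$ learner on simulated rewards, and abort if the cost exceeds $12$ times the bound on its expectation. The failure probability is at most $1/4+1/12=1/3$.

If $\sigma\le1$, add noise to one sample. Otherwise, by adding noise, we may assume $1\le s\le\sigma$. After rescaling, we have samples from $\mathcal N(t,1)$ with $t=\mu/s\in[0,1]$. We want a sample from $\mathcal N(at,1)$, where $a=s/\sigma\le1$.

*A coin that is linear in $t$.* If $X\sim\mathcal N(t,1)$, then
$$v:=\mathbb E\sin(X/4)=e^{-1/32}\sin(t/4)\in[0,1/4].$$
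So one sample gives a coin of bias $(1+v)/2$. Using Lemma 7, multiply the bias by $3/2$, complement, multiply by $2$, and complement again. The two products are at most $15/16$ and $1/2$, so the expected cost is $O(1)$. The result is a random sign with mean $3v=b\sin(t/4)$, where $b=3e^{-1/32}>2$.

Write $\arcsin(x/b)=\sum_nc_nx^n$. Then $c_n\ge0$, $\sum c_n<1$ and $\sum nc_n<\infty$. With probability $c_n$, output the product of $n$ independent signs. With the remaining probability, output a fair sign. The output has mean $t/4$. We thus have a coin of bias $\beta=1/2+t/8$ at expected cost $O(1)$.

*A Gaussian from few coins.* Let $A=8a$ and let $\varphi$ be the standard normal density. Propose $x$ from the density $\varphi(x)e^{A\max(x,0)}/Z_A$, where $Z_A$ normalizes. Flip a $\mathrm{Poisson}(A|x|)$ number of coins. Accept if $x>0$ and all are heads, or if $x\le0$ and all are tails. Repeat until acceptance.

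The acceptance probability is $e^{-Ax(1-\beta)}$ for $x>0$ and $e^{Ax\beta}$ for $x\le0$. So the accepted point has density proportional to $\varphi(x)e^{A\beta x}$, which is $\mathcal N(4a+at,1)$. Subtract $4a$.

Each proposal is accepted with probability $e^{A^2\beta^2/2}/Z_A\ge1/Z_A$. By Wald's identity, the expected number of coins is at most $\int A|x|\varphi(x)e^{8|x|}\,dx=O(a)$. ∎

### 4.2 Low noise: the exact exponent

**Theorem 3 (Branching).** *Let $q\ge1$ be an integer and let $0<s\le\sigma\le\epsilon$.*

*(a) Every class with $U(s)\le q$ has $L(\sigma)\le Cq\,(\sigma/s)^{\alpha(q)}$.*

*(b) Some class with $U(s)\le q$ has $L(\sigma)\ge c\,(\sigma/s)^{\alpha(q)}-1$.*

Here is the intuition for the exponent. Let $m=\sigma/s$. Spending $z^2$ queries on an action leaves about $m/z$ possibilities for what the level-$s$ learner would have seen. If following up one possibility costs $G$, the total is $z^2+Gm/z$, whose minimum is of order $(mG)^{2/3}$. Iterating $q$ times from $G=1$ gives $m^{\alpha(q)}$. We prove (a) here and (b) in Appendix A.4.

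**Proof of (a).** Put $b_i=i+3$ and $a_i=3b_i^3$. Define $z_{q+1}=1$ and
$$z_i=\min\{m,\ (a_i\,m\,z_{i+1}^2)^{1/3}\},\qquad i=q,\dots,1 .$$
Then $1\le z_i\le m$. Unrolling the recursion gives
$$\log z_1\le\tfrac13\sum_{i=1}^q(2/3)^{i-1}\log(a_im)\le\big(1-(2/3)^q\big)\log m+C .$$
Hence $z_1^2\le Cm^{\alpha(q)}$.

Draw the random seed of the level-$s$ learner, which we may assume makes exactly $q$ queries. We grow a tree of its possible histories. At a history of length $i-1$ it requests an action, with some reward $\mu$. We create children as follows, using fresh queries.

- If $z_i=m$, average $\lceil m^2\rceil$ queries and add noise to obtain a draw from $\mathcal N(\mu,s^2)$. This response is the only child.
- Otherwise let $\hat\mu$ be the average of $\lceil z_i^2\rceil$ queries, and let $D=\sigma/z_i>s$. The children are $\lceil2b_i^3D/s\rceil\le a_im/z_i$ independent uniform points of $[\hat\mu-2b_iD,\ \hat\mu+2b_iD]$.

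In both cases there are at most $z_i^2/z_{i+1}^2$ children. So there are at most $z_1^2/z_i^2$ histories of length $i-1$. The tree costs at most $2qz_1^2$ queries and produces a list of at most $z_1^2$ outputs.

For the analysis, we select one path. In the first case, take the only child. In the second, mark each child $y$ independently with probability
$$e^{-(y-\mu)^2/2s^2}\,\mathbf 1\{|y-\mu|\le b_is\}.$$
Take the first marked child, or an arbitrary child if none is marked.

Except with probability $2e^{-b_i^2/2}$, we have $|\hat\mu-\mu|\le b_iD$, so the sampling interval contains $[\mu-b_is,\mu+b_is]$. Each child is then marked with probability at least $s/(4b_iD)$, and the probability that none is marked is at most $e^{-b_i^2/2}$. The first marked child has law $\mathcal N(\mu,s^2)$ conditioned on $|y-\mu|\le b_is$. So the selected response is within total variation $5e^{-b_i^2/2}$ of $\mathcal N(\mu,s^2)$.

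These errors sum to less than $0.01$. Hence the list contains an $\epsilon$-optimal action with probability at least $0.74$. Since $\sigma\le\epsilon$, Lemma 8 finds an action within $\epsilon$ of the best in the list, with probability $0.95$, using $O(z_1^2)$ more queries. The total failure probability is below $1/3$. ∎

## 5 Gaussian vs. non-Gaussian noise

A *noise model* is a family $P=(P_\mu)_{\mu\in[0,1]}$ of distributions on $\mathbb R$ that is continuous in total variation. A query to $a$ returns a draw from $P_{f^*(a)}$, and $\mathrm{QC}^P$ is defined as before. Bernoulli rewards and any additive noise with a density are examples.

The worst-case cost of moving from model $W$ to model $P$ is
$$\Pi_{W,P}(T)=\sup\big\{\mathrm{QC}^P_{\epsilon,1/3}(\mathcal F)\ :\ \mathrm{QC}^W_{\epsilon,1/4}(\mathcal F)\le T\big\}.$$
The supremum is over all classes and all $\epsilon>0$. We write $\rho(\nu,\nu')=\int\sqrt{d\nu\,d\nu'}$ for the Hellinger affinity of two finite measures.

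**Definition 3 (Simulation cost).** A *simulator* is a randomized procedure that reads i.i.d. samples from $P_\mu$, stops after $N\ge0$ of them, and outputs a number. It is *$h$-accurate* if its output law has affinity at least $1-h$ with $W_\mu$ for every $\mu$. Let $S_{W,P}(h)$ be the infimum of $\sup_\mu\mathbb E_\mu N$ over $h$-accurate simulators.

**Theorem 4 (Comparison of noise models).** *For all noise models $W,P$ and all integers $T\ge3$,*
$$\frac T8\,S_{W,P}\Big(\frac3T\Big)\ \le\ \Pi_{W,P}(T)\ \le\ 24\,T\,S_{W,P}\Big(\frac1{1152\,T}\Big).$$

The content is in the lower bound. If no cheap simulator exists, duality yields a prior and a score on which every cheap simulator does poorly. We draw $T$ rewards from this prior and show that adaptivity across actions does not improve the product of the scores.

Now let $\xi$ be a random variable with a density. Let $\Pi_\xi(T)$ be the supremum over $\sigma>0$ of $\Pi_{W,P}(T)$, where $W_\mu$ is the law of $\mu+\sigma\xi$ and $P_\mu=\mathcal N(\mu,\sigma^2)$. It measures how much harder Gaussian noise can be than $\xi$.

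A *Gaussian mixture* is the law of $M+Z/\sqrt R$, where $R>0$ and $Z\sim\mathcal N(0,1)$ is independent of $(M,R)$. Its *mean precision* is $\mathbb ER$. Let $\Lambda_\xi(h)$ be the infimum of the mean precision over Gaussian mixtures that have affinity at least $1-h$ with $\xi$.

**Theorem 5 (Additive noise).** *For all integers $T\ge7$,*
$$\frac T8\,\Lambda_\xi\Big(\frac6T\Big)\ \le\ \Pi_\xi(T)\ \le\ 24\,T\Big(1+\Lambda_\xi\Big(\frac1{1152\,T}\Big)\Big).$$
*Moreover, $\Pi_\xi(T)=O(T)$ if and only if $\xi$ is a Gaussian mixture with finite mean precision.*

**Corollary 6.** *Student noise, including Cauchy noise, has $\Pi_\xi(T)=O(T)$. Laplace noise has $\Pi_\xi(T)=\Theta(T\log T)$. There is a symmetric $\xi$ with finite Fisher information, and density within a factor $3$ of the standard normal density, for which $\Pi_\xi(T)=\Omega(T^{3/2}/\log^4T)$.*

So Fisher information does not determine the cost of noise for general classes. The proofs are in Appendix B.

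## 6 Conclusion

Four inequalities describe every way in which the query complexity of bandit learning can depend on the variance of Gaussian noise. The worst-case effect of changing the noise distribution reduces to a problem about one action.

These results have limits. Theorem 1 lists the possible profiles, but does not compute the profile of a given class. It allows constant slack in accuracy and confidence, and its classes have very large action sets. The lower bounds in Section 5 may use a very small $\epsilon$. It remains open to find their exact form at fixed accuracy, and to remove the factor $q$ between the two parts of Theorem 3.

## References

- K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. COLT, 2011.
- S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS, 2020.
- S. Ben-David, E. Blais. Direct product theorems for randomized query complexity. FOCS, 2025.
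- A. Beskos, O. Papaspiliopoulos, G. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 2006.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. COLT, 2025. arXiv:2506.14746.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. NeurIPS, 2024.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
- D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. ICALP, 2019.
- S. Hanneke, K. Wang. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597, 2024.
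- S. Hanneke, K. Wang. A complete characterization of learnability for adversarial noisy bandits. arXiv:2605.09200, 2026.
- S. Hanneke, L. Yang. Bandit learnability can be undecidable. COLT, 2023.
- P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.
- M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
- Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

## Appendix A. Missing proofs of Sections 3 and 4

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1). The latter says that the KL divergence between two laws of a transcript is the expected sum of the divergences of the individual responses.

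### A.1 Proof of Theorem 1(a)

Let $K=\inf_sU(s)/s^2$. We first show that, for a universal constant $C_0$,
$$K\ge\tfrac1{36}\qquad\text{and}\qquad L(\sigma)\le\Psi_0(\sigma):=e^{C_0K}\max\{1,\sigma^2/\epsilon^2\}.\tag{1}$$

Feed pure $\mathcal N(0,s^2)$ noise to the optimal level-$s$ learner, and let $\pi$ be the law of its output. For each $f\in\mathcal F$, the divergence of the true run from this run is at most $U(s)/(2s^2)$. If $U(s)/s^2\le1/36$, Pinsker's inequality shows that a draw from $\pi$ is $\epsilon$-optimal with probability at least $3/4-1/12=2/3$. This contradicts $L>0$, so $K\ge1/36$.

Now choose $s$ with $U(s)\le2Ks^2$. Let $\gamma$ be the $\pi$-probability of the $\epsilon$-optimal actions of $f$. Data processing gives $\frac34\log(1/\gamma)-\log2\le K$, so $\gamma\ge e^{-35K}$. A list of $\lceil2e^{35K}\rceil$ draws from $\pi$ therefore contains an $\epsilon$-optimal action with probability at least $1-e^{-2}$. Lemma 8 completes the proof of (1).

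Let $C_1\ge C_0+36$ be a large constant. For each $s>0$ put $q_s=C_1U(s)$. With $\sigma_0=\min\{\sigma,\epsilon\}$, define
$$\Psi_s(\sigma)=\begin{cases}q_s\,\bar\sigma/\bar s&\text{if }\sigma\le s,\\ q_s\,(\sigma/s)^2&\text{if }\sigma>s\ge\epsilon,\\ q_s\,(\sigma_0/s)^{\alpha(q_s)}(\sigma/\sigma_0)^2&\text{if }\sigma>s\text{ and }s<\epsilon.\end{cases}$$
Then $L\le\Psi_s$. The first case is Theorem 2, the second is averaging, and the third is Theorem 3(a) followed by averaging. Set $Q=\inf_{s\ge0}\Psi_s$. Then $1\le L(\sigma)\le Q(\sigma)\le\Psi_\sigma(\sigma)=C_1U(\sigma)$.

Each $\Psi_s$, including $\Psi_0$, is continuous, with log-log slope in $[0,2]$ below $1$ and in $[1,2]$ above $1$. So it satisfies (L1) and (L2). On $(0,\epsilon]$ it is either constant, or at least $q_s$ with slope at most $\alpha(q_s)$. Since $\alpha$ is increasing, it satisfies (L4). These three laws pass to the infimum.

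It remains to check (L3). For $s\ge\epsilon$, (1) gives
$$\Psi_s(\sigma)/\sigma^2\ge q_s/s^2\ge C_1K\ge1+C_0K\ge1+\log Q(\epsilon).$$
For $0\le s<\epsilon$, the function $\Psi_s(\sigma)/\sigma^2$ is nonincreasing and is constant beyond $\epsilon$. It is therefore at least $\Psi_s(\epsilon)/\epsilon^2\ge Q(\epsilon)\ge1+\log Q(\epsilon)$. ∎

### A.2 Proof of Theorem 1(b): construction and upper bound

By (L1)–(L3), $Q$ is nondecreasing, $Q(\sigma)/\sigma^2$ is nonincreasing, and both are at least $1$. Choose powers of two $s_-<s_+$ with
$$Q(s_-)\le2\inf_\sigma Q(\sigma),\qquad Q(s_+)/s_+^2\le2\inf_\sigma Q(\sigma)/\sigma^2 .$$
The class has one component for each power of two $s\in[s_-,s_+]$. Its parameters are
$$q=Q(s),\quad k=\lceil10^4q\rceil,\quad d=\lceil q\rceil,\quad \eta=\tfrac14\min\{s,1\},\quad \tau=\frac{k}{8\bar s},\quad \Gamma=s\mathbb Z\cap[0,\tfrac12].$$
Note that $q\ge\bar s^2$. The component has three kinds of actions.

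- There are $k$ *bits*, with rewards $1/4+\eta\theta_j$, where $\theta\in\{\pm1\}^k$ is arbitrary.
- For $1\le i\le d$, the *nodes* of level $i$ are the tuples $(x,y_1,\dots,y_{i-1})$ with $x\in\{\pm1\}^k$ and $y_j\in\Gamma$. Their rewards are arbitrary numbers in $[0,1/2]$.
- The *leaves* are the tuples $(x,y_1,\dots,y_d)$. They form level $d+1$.

A node or leaf of level $i$ is *correct* if $\langle x,\theta\rangle\ge\tau$ and
$$|y_j-f(x,y_1,\dots,y_{j-1})|\le(j+2)s\qquad\text{for all }j<i .$$
Correct leaves have reward $1$, and other leaves have reward $1-3\epsilon$. The class $\mathcal F$ contains one function for each choice of all bits and node rewards in all components. Every component has a correct leaf, and only correct leaves are $2\epsilon$-optimal.

At noise level $s$, query each bit of component $s$ once. Let $x_j$ be the sign of the response minus $1/4$. Since $\eta/s=1/(4\bar s)$, we have $\mathbb E\,x_j\theta_j\ge1/(6\bar s)$. By Chebyshev's inequality, $\langle x,\theta\rangle<\tau$ with probability at most $576\,\bar s^2/k<0.06$.

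Then walk down the tree. At level $j$, query the current node, clip the response to $[0,1/2]$, and round it down to $\Gamma$ to get $y_j$. Some constraint fails with probability at most $\sum_{j\ge1}\mathbb P(|Z|>j+1)<0.05$, where $Z$ is standard normal. Hence $U(s)\le k+d=O(Q(s))$.

For $\sigma\le s_+$, add noise and use the smallest component level $s\ge\sigma$, which has $Q(s)\le4Q(\sigma)$. For $\sigma>s_+$, average and use $s_+$. In both cases $U(\sigma)\le CQ(\sigma)$.

### A.3 Proof of Theorem 1(b): lower bound

Fix $\sigma$ and a learner that makes at most $B$ queries and outputs a correct leaf with probability at least $2/3$ for every $f$. Draw all bits and node rewards independently and uniformly. Put
$$\sigma_0=\min\{\sigma,\epsilon\},\qquad w=\sigma_0^2/\sigma^2 .$$

**Step 1: silencing the leaves.** In the *null experiment*, every leaf responds with mean $1-3\epsilon$, whether or not it is correct. Let $H$ be the number of queries to correct leaves, and let
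$$I=wH+\mathbf 1\{\text{the output is a correct leaf}\}.$$

Consider a hybrid experiment in which only the first $\lfloor1/(100w)\rfloor$ queries to correct leaves are answered with mean $1-3\epsilon$. The divergence of the true experiment from the hybrid is at most
$$\lfloor1/(100w)\rfloor\cdot\frac{9\epsilon^2}{2\sigma^2}\le\frac9{200}.$$
(If $\sigma<\epsilon$, the floor is zero.) So their total variation distance is at most $0.15$. The hybrid and the null experiment can be coupled to agree unless $wH>1/100$ in the latter.

From now on, all probabilities refer to the null experiment. We have shown $\mathbb P(I>1/100)\ge2/3-0.15$, and hence
$$\mathbb E\min\{1,I\}\ge1/200.\tag{2}$$

The transcript includes the learner's seed. The likelihood factorizes, so given the transcript, all bits and node rewards remain independent.

**Step 2: resolved actions.** Fix a component $s$ and let $m=\sigma_0/s$. Call its bits *resolved* if $\sum_j|M_j|>\tau/2$, where $M_j$ is the posterior mean of $\theta_j$. Let $N_s$ count the queries to these bits.

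By Lemma 9, $\mathbb E\sum|M_j|\le\mathbb EN_s/\bar\sigma$ and $\mathbb E\sum M_j^2\le\eta^2\,\mathbb EN_s/\sigma^2$. Resolved bits have $\sum M_j^2>\tau^2/(4k)$. Apply Markov's inequality to each sum, and use $\eta\bar s=s/4$:
$$\mathbb P(\text{bits resolved})\le\frac{16\,\mathbb EN_s}{k\max\{\bar\sigma/\bar s,\ \sigma^2/s^2\}}\le\frac{\mathbb EN_s}{Q(\sigma)}.\tag{3}$$
The last step is (L1) if $\sigma\ge s$, and (L2) otherwise.

If the bits are unresolved, Hoeffding's inequality shows that each fixed $x$ satisfies $\langle x,\theta\rangle\ge\tau$ with posterior probability at most
$$p:=e^{-\tau^2/(8k)}\le e^{-18}\,e^{-q/\bar s^2}.$$

For the nodes, put $a_i=10(i+2)$ and $z_{d+1}=1$, and define
$$z_i=\max\{1,\ (m\,z_{i+1}^2/a_i)^{1/3}\},\qquad r_i=\min\{1,\ a_iz_i/m\}.$$
In both cases of the maximum, $r_i\le z_{i+1}^2/z_i^2$. Unrolling the recursion gives $\log z_1\ge\frac13\sum_{i=1}^d(2/3)^{i-1}\log(m/a_i)$. Therefore
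$$\prod_{j<i}r_j\le\frac{z_i^2}{z_1^2},\qquad z_1^2\ge\max\{1,\ c\,m^{\alpha(d)}\}.\tag{4}$$

Call a node $v$ of level $i$ *resolved* if the posterior density of its reward exceeds $5z_i/\sigma_0$ somewhere. Let $N_v$ count the queries to $v$. Lemma 10, with $x=z_i/\sigma_0\ge8$, gives
$$\mathbb P(v\text{ resolved})\le2w\,\mathbb EN_v/z_i^2.\tag{5}$$
If $v$ is unresolved, its reward lies within $(i+2)s$ of any fixed number with posterior probability at most $r_i$.

**Step 3: a union bound.** Call a node or leaf *hidden* if the bits of its component and all its proper ancestors are unresolved. This is determined by the transcript. By independence and (4), a hidden action of level $i$ is correct with posterior probability at most $p\,z_i^2/z_1^2$.

For a leaf $\ell$, let $\omega_\ell=wN_\ell+\mathbf 1\{\ell\text{ is the output}\}$. Then
$$\min\{1,I\}\le\sum_s\mathbf 1\{\text{bits of }s\text{ resolved}\}+\sum_{\text{nodes }v}\mathbf 1\{v\text{ hidden, resolved, correct}\}+\sum_{\text{leaves }\ell}\omega_\ell\,\mathbf 1\{\ell\text{ hidden, correct}\}.$$
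Indeed, if all correct leaves are hidden, the last sum equals $I$. If some correct leaf is not hidden, then either its bits are resolved, or its highest resolved ancestor is hidden and correct.

Take expectations, conditioning first on the transcript. By (5), a node $v$ contributes at most $2pw\,\mathbb EN_v/z_1^2$. A leaf contributes at most $p\,\mathbb E\omega_\ell/z_1^2$. Let $N'_s$ count the queries to nodes and leaves of component $s$. With (3), we obtain
$$\mathbb E\min\{1,I\}\le e^{-18}+\sum_s\Big(\frac{\mathbb EN_s}{Q(\sigma)}+\frac{2pw}{z_1^2}\,\mathbb EN'_s\Big).\tag{6}$$
Here $p$ and $z_1$ depend on $s$, and the term $e^{-18}$ accounts for the output.

**Step 4: applying the laws.** By (L1), $wQ(\sigma)\le Q(\sigma_0)$. We claim that $Q(\sigma_0)\le Cz_1^2/p$ in every component.

- If $s\ge1$, then (L3) gives $Q(\sigma_0)\le Q(\epsilon)\le e^{q/s^2}\le1/p$.
- If $\sigma_0\le s<1$, then $Q(\sigma_0)\le q\le e^q\le1/p$.
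- If $s<\sigma_0$, then (L4) and (4) give $Q(\sigma_0)\le q\,m^{\alpha(q)}\le Cz_1^2/p$.

So $2pw/z_1^2\le C/Q(\sigma)$, and the right side of (6) is at most $e^{-18}+CB/Q(\sigma)$. By (2), $B\ge cQ(\sigma)$. ∎

### A.4 Proof of Theorem 3(b)

Use a single tree from A.2, with parameter $s$ and depth $d=q$. Omit the bits, the coordinate $x$ and the constraint on $x$. The walk in A.2 shows that $U(s)\le q$.

Steps 1–3 of A.3 apply with $\sigma_0=\sigma$, $w=1$ and $p=1$. They give $1/200\le(2B+1)/z_1^2$. By (4), $B\ge c(\sigma/s)^{\alpha(q)}-1$. ∎

## Appendix B. Missing proofs of Section 5

We use standard facts about the affinity of probability measures. It is concave in each argument, and it does not decrease under a common Markov kernel. It satisfies $1-\rho\le\mathrm{TV}\le\sqrt{1-\rho^2}$. Moving one argument by $\zeta$ in total variation changes it by at most $\sqrt{2\zeta}$.

### B.1 Proof of Theorem 4

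**Upper bound.** Let $h=1/(1152T)$. Answer each query of the $W$-learner with an $h$-accurate simulator. By induction on the rounds, the simulated and true transcripts have affinity at least $(1-h)^T$. So their total variation distance is at most $\sqrt{2hT}=1/24$.

Abort if the cost exceeds $24T\sup_\mu\mathbb E_\mu N$. This adds at most $1/24$ to the failure probability, for a total of $1/3$. Take the infimum over simulators.

**Lower bound.** Let $B$ be an integer with $0\le B<TS_{W,P}(3/T)/8$. We construct a class that needs more than $B$ queries under $P$. Put $h=2/T$.

*Finite alphabets.* A noise model is compact in total variation, so it has densities with respect to one probability measure. Take increasing finite partitions that generate the Borel sets. The associated conditional expectations are contractions of $L^1$ that converge pointwise to the identity, hence uniformly on compact sets.

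So for any $\zeta>0$ we can quantize $P$ and $W$ to models $P'$ and $W'$ on finite alphabets, from which fixed kernels reconstruct $P_\mu$ and $W_\mu$ within total variation $\zeta$, for all $\mu$. Choose $\zeta$ with $\sqrt{2\zeta}\le1/T$ and $B\zeta\le0.1$. Then
$$S_{W',P'}(h)\ge S_{W,P}(3/T)>4hB.\tag{7}$$

*A hard prior.* Consider simulators from $P'$ to $W'$ with $N\le B$. They are the distributions over finitely many decision trees, so they form a simplex. Let $\lambda=B/(B+1)$, with $0^0=1$. Then $\lambda^B\ge1/e$, and by concavity $N\le2B(1-\lambda^N)$. Define the discounted output measure
$$\nu_\mu(y)=\mathbb E_\mu\big[\lambda^N\mathbf 1\{\text{output}=y\}\big].$$

Every such simulator has $\rho(W'_\mu,\nu_\mu)<1-h$ for some $\mu<1$. Otherwise, by continuity, $\rho(W'_\mu,\nu_\mu)\ge1-h$ on all of $[0,1]$. The simulator would then be $h$-accurate. Cauchy–Schwarz would give $\mathbb E_\mu\lambda^N\ge(1-h)^2$, hence $\mathbb E_\mu N\le4hB$, contradicting (7).

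For this $\mu$, take $u$ proportional to $\sqrt{(W'_\mu+t)/(\nu_\mu+t)}$, with $t>0$ small. After scaling, $u$ is a positive function with
$$\sum_y\frac{W'_\mu(y)}{u(y)}=1\qquad\text{and}\qquad\sum_y\nu_\mu(y)u(y)<(1-h)^2 .$$
The second condition is open in the simulator. By compactness, finitely many pairs $(\mu_j,u_j)_{j\in J}$ suffice for all simulators. The minimax theorem then gives a distribution $\pi$ on $J$ such that every simulator satisfies
$$\sum_j\pi_j\sum_y\nu_{\mu_j}(y)\,u_j(y)\le(1-h)^2.\tag{8}$$

*The class.* Functions are indexed by $\theta\in J^T$. There are $T$ probe actions, with rewards $\mu_{\theta_i}$. There is also one action for each string $y$ of length $T$ over the alphabet of $W'$. Its reward is $1$ if $\prod_iu_{\theta_i}(y_i)\ge1/4$, and $1-2\epsilon$ otherwise. Choose $\epsilon>0$ so small that every $\mu_j<1-\epsilon$ and $B\cdot\mathrm{TV}(P_1,P_{1-2\epsilon})\le0.1$.

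Under $W$, query each probe once and output the quantized responses $y$. Since $\mathbb E\prod_i1/u_{\theta_i}(y_i)=1$, Markov's inequality shows that $y$ has reward $1$ with probability at least $3/4$. So $\mathrm{QC}^W_{\epsilon,1/4}\le T$.

*The product bound.* Draw $\theta\sim\pi^T$. For a string $x$ of at most $B$ symbols from the alphabet of $P'$, define
$$g(x,y)=\sum_j\pi_j\,u_j(y)\prod_lP'_{\mu_j}(x_l),\qquad V(x)=\max\Big\{\max_yg(x,y),\ \lambda\sum_bV(xb)\Big\}.$$
The second option is omitted when $x$ has length $B$. This is the dynamic program for the left side of (8), so $V(\emptyset)\le(1-h)^2$.

Consider a deterministic learner that makes at most $B$ queries under $P'$, all to probes, and outputs a string $y$. At a vertex of its decision tree, let $x^i$ be the responses from probe $i$. Give a terminal vertex the value $\prod_ig(x^i,y_i)$. Give an internal vertex $\lambda$ times the sum of its children's values.

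Each query extends only one $x^i$, so by induction every vertex has value at most $\prod_iV(x^i)$. At the root this reads
$$\mathbb E\Big[\lambda^{\#\text{queries}}\prod_iu_{\theta_i}(y_i)\Big]\le(1-h)^{2T}\le e^{-4}.$$
The learner thus succeeds with probability at most $4e^{-3}<0.2$. By averaging, the same holds for randomized learners.

Finally, take any learner that makes at most $B$ queries under $P$. Answer its probe queries by reconstruction from $P'$, and its other queries by draws from $P_1$. This changes its success probability by at most $0.2$. So it succeeds with probability below $0.4$ on average over $\theta$. ∎

### B.2 Proof of Theorem 5

Write $S_\sigma$ for the simulation cost at level $\sigma$. By Theorem 4, the bounds follow from
$$\Lambda_\xi(2h)\le\sup_\sigma S_\sigma(h)\le1+\Lambda_\xi(h).$$

For the right inequality, draw $(M,R)$ and average $\lceil R\rceil$ samples. Add Gaussian noise to bring the variance to $\sigma^2/R$, and add $\sigma M$.

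For the left inequality, suppose $\sup_\sigma S_\sigma(h)<A<\infty$. For each $\sigma$, take an $h$-accurate simulator of cost at most $A$ and stop it after $n$ samples. For a large $n$ that depends only on $A$ and $h$, it is still $(3h/2)$-accurate.

Run it with $\mu$ drawn from the normal law of mean $1/2$ and variance $\sigma$, and let $Y$ be its output. Given the samples and the seed, $\mu$ is normal with variance $\sigma^2/(N+\sigma)$. So $(Y-\mu)/\sigma$ is a Gaussian mixture with $R=N+\sigma$.

Let $\beta=\mathbb P(\mu\notin[0,1])$, which tends to $0$ as $\sigma\to0$. The mixture has mean precision at most $A+n\beta+\sigma$. By concavity, its affinity with $\xi$ is at least $(1-\beta)(1-3h/2)$. Letting $\sigma\to0$ gives $\Lambda_\xi(2h)\le A$.

It follows that $\Pi_\xi(T)=O(T)$ exactly when $\Lambda_\xi$ is bounded. This holds for a Gaussian mixture with finite mean precision.

Conversely, suppose $M_n+Z/\sqrt{R_n}$ converges to $\xi$ in total variation, with $\mathbb ER_n$ bounded. On the event $\max\{|M_n|,R_n^{-1/2}\}>t$, the mixture exceeds $t$ in absolute value with conditional probability at least $\mathbb P(Z>1)$. Hence $(M_n,R_n)$ is tight in $\mathbb R\times(0,\infty)$. A subsequential limit represents $\xi$ as a Gaussian mixture, and its mean precision is finite by Fatou's lemma. ∎

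### B.3 Proof of Corollary 6

Student noise with $k$ degrees of freedom is $Z/\sqrt R$ with $R\sim\chi^2_k/k$, so $\mathbb ER=1$.

Let $\psi$ be the characteristic function of $\xi$. A mixture with affinity at least $1-h$ satisfies $|\psi(t)|\le\mathbb E\,e^{-t^2/(2R)}+3\sqrt h$. Since $\int_0^\infty te^{-t^2/(2R)}dt=R$ and $e^{-t^2/(2R)}\le R/t^2$, we get
$$\Lambda_\xi(h)\ge\int_0^\infty t\,\big(|\psi(t)|-3\sqrt h\big)_+dt,\qquad \Lambda_\xi(h)\ge\sup_t\ t^2\big(|\psi(t)|-3\sqrt h\big).\tag{9}$$

For Laplace noise, $\psi(t)=1/(1+t^2)$. Integrating up to $h^{-1/4}$ gives $\Lambda_\xi(h)\ge\frac14\log(1/h)-\frac32$. For the upper bound, use the classical representation $\xi=\sqrt V Z$, with $V$ exponential of mean $2$. Taking $R=1/\max\{V,h\}$ changes the law by at most $h/2$ in total variation, and $\mathbb ER=O(\log(1/h))$.

For the last claim, let $b_j=2^{-j}/(2j^2)$ and give $\xi$ a density proportional to
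$$\varphi(x)\Big(1+\sum_{j\ge1}b_j\cos(2^jx)\Big).$$
The second factor lies in $[1/2,3/2]$ and has derivative at most $1$ in absolute value. So the density is within a factor $3$ of $\varphi$, and the Fisher information is finite. Every term of the Fourier transform is positive, so $\psi(2^j)\ge b_j/3$.

Take the largest $j$ with $b_j\ge18\sqrt h$. The second bound in (9) gives
$$\Lambda_\xi(h)\ge 2^j/(12j^2)=\Omega\big(h^{-1/2}/\log^4(1/h)\big).$$
Theorem 5 now yields all three claims. ∎

## Appendix C. Useful lemmas

**Lemma 7 (Huber, 2016, Theorem 1).** *Let $A>1$ and $\gamma\in(0,1)$. Given coins of unknown bias $\beta\le(1-\gamma)/A$, one can output a coin of bias exactly $A\beta$, using at most $9.5A/\gamma$ flips in expectation.*

**Lemma 8 (Median elimination; Even-Dar et al., 2006).** *Given $n$ actions at noise level $\sigma$, one can find an action within $\epsilon$ of the best among them, with probability at least $0.95$, using $O(n\max\{1,\sigma^2/\epsilon^2\})$ queries.*

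**Proof.** We recall the argument, for Gaussian noise. In round $r\ge1$, put $\epsilon_r=(3/4)^r\epsilon/3$ and $\delta_r=2^{-r}/20$. Query each surviving action $\lceil8\sigma^2\epsilon_r^{-2}\log(3/\delta_r)\rceil$ times and keep the better half, rounded up. Stop when one action remains.

Suppose the best surviving reward drops by more than $\epsilon_r$. Then either the best action was underestimated by $\epsilon_r/2$, or at least half of the actions were overestimated by $\epsilon_r/2$. These events have probability at most $\delta_r/3$ and $2\delta_r/3$. Now sum over $r$. The total cost is $O\big(n\max\{1,\sigma^2/\epsilon^2\}\sum_rr(8/9)^r\big)$. ∎

In the last two lemmas, a learner makes a bounded number of queries at noise level $\sigma$. One action has a random reward, independent of the means with which all other actions respond. We write $N$ for the number of queries to it.

**Lemma 9.** *Suppose the reward is $1/4+\eta\theta$, where $\theta$ is a uniform sign and $0<\eta\le1/4$. The posterior mean $M$ of $\theta$ satisfies $\mathbb E|M|\le\mathbb EN/\bar\sigma$ and $\mathbb EM^2\le\eta^2\,\mathbb EN/\sigma^2$.*

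**Proof.** $\mathbb E|M|$ equals the total variation distance between the transcripts given $\theta=1$ and $\theta=-1$. Couple the two runs. While they agree, each query to this action separates them with probability at most $\min\{1,\eta/\sigma\}\le1/\bar\sigma$. This gives the first bound.

By Pinsker's inequality, $\mathbb EM^2$ is at most twice the mutual information between $\theta$ and the transcript. That information is at most the average divergence from the experiment in which the reward is $1/4$. This divergence is at most $\eta^2\,\mathbb EN/(2\sigma^2)$. ∎

**Lemma 10.** *Suppose the reward $\mu$ is uniform on $[0,1/2]$. For $x\ge4$, the probability that its posterior density exceeds $5x$ somewhere is at most $2\,\mathbb EN/(\sigma^2x^2)$.*

**Proof.** Let $X_1,\dots,X_N$ be the responses. The posterior density on $[0,1/2]$ is proportional to $e^{g(t)}$, where $g(t)=-\sum_l(X_l-t)^2/(2\sigma^2)$. The sum $g'(\mu)=\sum_l(X_l-\mu)/\sigma^2$ is a martingale, with second moment $\mathbb EN/\sigma^2$. By Markov's inequality, outside an event of the stated probability,
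$$|g''|=N/\sigma^2\le x^2\qquad\text{and}\qquad|g'(\mu)|\le x .$$

Let $\hat t$ maximize $g$ on $[0,1/2]$. By concavity, $|g'(\hat t)|\le|g'(\mu)|\le x$. Since $1/x\le1/4$, some interval of length $1/x$ with endpoint $\hat t$ lies in $[0,1/2]$. On it, $g\ge g(\hat t)-3/2$. So the posterior density is at most $e^{3/2}x<5x$ everywhere. ∎
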